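# Lower bounds for injective approximation of weakly univalent vector equations: piecewise affine examples in dimension four and higher

Claude

*Autonomous unpublished manuscript*

**Abstract** Hayashi's sequential injective algorithm solves a weakly univalent equation $H(w)=0$ through injective functions that converge to $H$ on bounded sets. For monotone and $P_0$ problems, such functions come from a formula with parameters. We show that no formula exists in general. For every $n\ge4$, we construct a piecewise affine weakly univalent $H:\mathbb R^n\to\mathbb R^n$ with exactly one zero that is not a limit of continuous injective members of any semialgebraic, or o-minimally definable, family. For $n\ge5$, an injective piecewise affine approximation with small error $\delta$ on a fixed cube needs $\Omega(1/\delta)$ simplices. For $n=4$, no sufficiently accurate continuous injective approximation is piecewise affine, semialgebraic, or $C^1$ with nonsingular Jacobian. There are also $C^\infty$ examples. The examples are not coercive, and the obstruction lies away from the zero.

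## 1 Injective approximation of weakly univalent equations

We are concerned with the vector equation

$$H(w)=0, \tag{1.1}$$

where $H:\mathbb R^n\to\mathbb R^n$ is continuous. The sequential injective algorithm of Hayashi [11] takes continuous injective functions $\tilde H_k\to H$ and tolerances $\beta_k\to0$, and finds points with $\|\tilde H_k(w^{k+1})\|\le\beta_k$. If $H^{-1}(0)$ is nonempty and bounded, these points are bounded and accumulate only at solutions [11, Thm. 1.1]. The algorithm is then realized by a smoothing $\tilde H_k=H_{\mu_k,\varepsilon_k}$, which is given explicitly for Cartesian $P_0$ complementarity problems [11, Cor. 1.1, Thm. 3.4].

We ask whether such a realization exists for all weakly univalent equations, at least when $H$ is piecewise affine or smooth. This section states the negative answer. Section 2 constructs the examples, and Section 3 proves the lower bounds.

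### 1.1 Weak univalence and tame families

Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\|g\|_D:=\sup_{w\in D}\|g(w)\|$. A piecewise affine function is continuous and has finitely many pieces. PL means locally piecewise affine.

**Definition 1.1** [6, 10] *A function $H:\mathbb R^n\to\mathbb R^n$ is weakly univalent if it is a limit of continuous injective functions, uniformly on each bounded set.*

To make "given by a formula" precise, fix any o-minimal expansion of the real field [5].

**Definition 1.2** *A set or function is tame if it is definable in this structure. A family $\{g_\theta\}$, with $\theta$ ranging over a subset of some $\mathbb R^m$, is tame if $(\theta,w)\mapsto g_\theta(w)$ is tame.*

Semialgebraic functions, including piecewise affine ones, are always tame. By Wilkie's theorem [24], the structure can be chosen to contain every finite expression in arithmetic operations, roots, $\max$, $\min$, $\exp$ and $\log$. For example, when the problem data are polynomial, the family $H_{\mu,\varepsilon}$ of [11] is tame for both smoothing kernels displayed there.

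If $H$ is a $P_0$ function, then $H+\varepsilon\,\mathrm{id}$ is injective. This family is tame when $H$ is, has the same number of pieces as $H$, and changes the Jacobian by only $\varepsilon$. We show that all three features can be unattainable for a weakly univalent function.

### 1.2 Main theorem and related results

**Theorem 1.1** *Let $n\ge4$ and $D:=[-3,3]^n$. There is a piecewise affine $H:\mathbb R^n\to\mathbb R^n$ that is a limit of homeomorphisms of $\mathbb R^n$, uniformly on bounded sets, has a unique zero $w^*$, and equals $w-w^*$ near $w^*$. Moreover, there are $\delta_0,c_0>0$ for which the following statements hold, where $g:D\to\mathbb R^n$ denotes a continuous injective function.*

(a) *If $n=4$ and $\|g-H\|_D<\delta_0$, then $g$ is not tame, and $g$ is not $C^1$ with nonsingular Jacobian on $\operatorname{int}D$.*

(b) *Let $n\ge5$ and $0<\delta<\delta_0$. If $\|g-H\|_D\le\delta$ and $g$ is affine on each simplex of a triangulation of $D$ with $N$ simplices of dimension $n$, then*
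$$N\ge c_0/\delta.$$

(c) *For every tame family of functions $D\to\mathbb R^n$, there is $\gamma>0$ such that each continuous injective member $g$ satisfies $\|g-H\|_D\ge\gamma$.*

(d) *Let $n\ge5$ and $\|g-H\|_D<\delta_0$. If $g$ is $C^1$ with nonsingular Jacobian on $\operatorname{int}D$, then there is $w\in\operatorname{int}D$ such that $\|g'(w)-H'(v)\|\ge1$ for every point $v$ at which $H$ is differentiable.*

*The same holds with a $C^\infty$ function $H$ in place of a piecewise affine one.*

Thus [11, Thm. 1.1] applies to $H$, but no tame family can supply the functions $\tilde H_k$, however many parameters it has.

The closest earlier results concern approximation of topological embeddings. For $n\ne4$, every continuous injective function $\mathbb R^n\to\mathbb R^n$ can be approximated on compact sets by PL embeddings and by smooth embeddings. See [16, 18] for $n\le3$ and [14, Essays I and IV] for $n\ge5$; see also [17]. Hence the approximations in (b) and (d) exist at every accuracy.

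In dimension four this approximation theorem is known to fail [4, 17]. Hayden and Piccirillo [12, Thm. C] construct locally flat surfaces with no PL approximation, and Gompf [9] studies unsmoothable embeddings of $S^3$ and $\mathbb R^3$ in $\mathbb R^4$. In those results, the map to be approximated is only a topological embedding. Here it is piecewise affine or smooth, and it yields a quantitative obstruction in every higher dimension. We know of no earlier example of this kind. The difference between sequences and one-parameter families of approximating embeddings is studied by Melikhov [15].

**Remark** A nonsingular Jacobian alone does not give the injectivity invoked in the proof of [11, Cor. 1.1]. On $\mathbb C$, the functions $(e^{\varepsilon z}-1)/\varepsilon$ have nonzero derivatives and converge to $z$, but have unbounded zero sets. Injectivity does follow if the level sets of the residual are also bounded, by Hadamard's theorem. Theorem 1.1 concerns injective approximations only.

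**Remark** The first four components of our $H$ are bounded, and $w^*\notin D$. The theorem limits approximation on all bounded sets, as required in Definition 1.1 and in [11]. It does not say that the zero is hard to find. We do not decide whether $1/\delta$ is the exact order in (b), or whether a piecewise affine example for (c) exists when $n\le3$.

## 2 Construction of the weakly univalent function

We first construct a homeomorphism of $\mathbb R^4$ that puts two spheres in a position which, as Section 3 shows, no tame embedding can imitate. The position is prescribed only along one hyperplane. We make the homeomorphism regular there on a three-dimensional subspace and collapse its remaining irregular parts.

The two versions of Theorem 1.1 are treated together. The word *regular* means PL in the first version and $C^\infty$ in the second. Homology has integer coefficients.

### 2.1 Bing double and essential maps

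Take two parallel copies of a knot $K$ with linking number zero. Replacing the parallel strands at one place by a positive clasp gives the untwisted Whitehead double $\mathrm{Wh}(K)$. Inserting two clasps of opposite handedness gives the Bing double, a link of two unknotted components with linking number zero. The Bing double of the unknot is the unlink.

A band move at a crossing of either clasp undoes that clasp. Therefore $\mathrm{Wh}(K)$ is a band sum of the two components of the Bing double.

From now on, $K$ is the positive untwisted Whitehead double of the right-handed trefoil. Its Alexander polynomial is $1$. Bing doubles of such knots were used by Cimasoni [2] to obtain links with unknotted components that are topologically but not smoothly slice.

**Lemma 2.1** *The components of the Bing double of $K$ do not bound disjoint smooth discs in any smooth homology $4$-ball with boundary $S^3$.*

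**Proof.** Otherwise their band sum $\mathrm{Wh}(K)$ would bound a smooth disc there. The Ozsváth–Szabó invariant $\tau$ vanishes for such a knot, by [19, Thm. 1.1] applied with both orientations. However, Hedden [13] proved that $\tau(J)>0$ implies $\tau(\mathrm{Wh}(J))=1$. The right-handed trefoil has $\tau=1$, so $\tau(K)=\tau(\mathrm{Wh}(K))=1$. ■

Write $z=(x,t)\in\mathbb R^3\times\mathbb R$, and put
$$\Gamma:=\{t=0\}=\mathbb R^3,\qquad P:=\{x_3=0\}.$$
Let $\Sigma_1$ be the boundary in $P$ of the box $[1,2]\times[-1,1]\times\{0\}\times[-1,1]$, and let $\Sigma_2:=-\Sigma_1$. The curves $O_i:=\Sigma_i\cap\Gamma$ form an unlink.

Choose an unknotted PL solid torus $V_0\subset S^3=\Gamma\cup\{\infty\}$ that contains $O_1\cup O_2$ as the Bing double of its core and has $\infty$ in its interior. Let $\psi$ be an orientation-preserving PL homeomorphism from $V_0$ onto a tubular neighborhood of $K$, preserving the zero framing. After moving $K$ by an ambient isotopy, we may assume that $\psi$ is the identity near $\infty$.

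The polygons $L_i:=\psi(O_i)\subset\mathbb R^3$ form the Bing double of $K$. Choose disjoint compact polyhedral tubular neighborhoods $N_i\subset\mathbb R^3$ of them, and define the open sets

$$\Omega_i:=\{(x,t):t\ne0\}\cup(\operatorname{int}N_i\times\{0\}),\qquad i=1,2. \tag{2.1}$$

The two sets $\{\pm t>0\}\cup(\operatorname{int}N_i\times(-1,1))$ are contractible and cover $\Omega_i$. The Mayer–Vietoris sequence gives

$$H_2(\Omega_i)\cong H_1(N_i)\cong\mathbb Z. \tag{2.2}$$

**Definition 2.1** *A continuous map $u$ into $\mathbb R^4$, defined at least on $\Sigma_1\cup\Sigma_2$, is essential if $u(\Sigma_i)\subset\Omega_i$ and $u_*:H_2(\Sigma_i)\to H_2(\Omega_i)$ is an isomorphism for $i=1,2$.*

This property is preserved by small uniform perturbations on $\Sigma_1\cup\Sigma_2$.

### 2.2 An essential homeomorphism

We use the following results. Here $B^m$ is the closed unit $m$-ball. A submanifold is *locally flat* if it is a linear subspace in suitable topological charts.

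**Lemma 2.2** [7, 20]

(i) *Let $v:S^1\times B^2\to\partial B^4$ be a zero-framed tubular neighborhood of a knot with Alexander polynomial $1$. Then $v$ extends to a topological embedding $j:B^2\times B^2\to B^4$ with $j^{-1}(\partial B^4)=S^1\times B^2$ and $\pi_1(B^4\setminus j(B^2\times0))\cong\mathbb Z$.*

(ii) *Let $J_0,J:S^2\times\operatorname{int}B^2\to S^4$ be topological embeddings whose core spheres have complements with fundamental group $\mathbb Z$. For each $0<r<1$, there is a homeomorphism $h$ of $S^4$ with $h\circ J_0=J$ on $S^2\times rB^2$.*

(iii) *Let $M\subset\mathbb R^4$ be a properly embedded locally flat $3$-manifold without boundary. Call $M$ vertical at a point of $M\cap\Gamma$ if, near that point, it is the product of a locally flat surface in $\mathbb R^3$ with the $t$-axis. If $M$ is vertical outside a compact set $C\subset M\cap\Gamma$, then an ambient isotopy supported in any prescribed neighborhood of $C$ makes it vertical at every point of its intersection with $\Gamma$.*

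Parts (i) and (ii) are [7, Thms. 11.7B and 11.7A], combined with existence and uniqueness of normal bundles [7, Sec. 9.3]. In (ii) the parametrizations can be matched because homeomorphisms of the standard $S^2$ extend over the join $S^4=S^2*S^1$, and every map $S^2\to O(2)$ is homotopic to a constant. Part (iii) is relative topological transversality [20], [7, Sec. 9.5], applied to the vertical normal bundle of $\Gamma$. See also [8, Secs. 6 and 10].

**Lemma 2.3** [16, 18] *Let $u$ be a homeomorphism from an open set $U\subset\mathbb R^3$ onto a regular $3$-manifold. There are homeomorphisms $\kappa$ of $\mathbb R^3$, equal to the identity off $U$ and arbitrarily uniformly close to it, such that $u\circ\kappa|_U$ and its inverse are regular.*

Indeed, the theorems of Moise and Munkres approximate $u$ by a regular isomorphism $\tilde u$ within any positive continuous error function. Choose the error so that $u^{-1}\circ\tilde u$ moves each point by less than a prescribed constant and by less than half its distance to $\mathbb R^3\setminus U$. Then extend $u^{-1}\circ\tilde u$ by the identity.

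**Proposition 2.1** *There are a homeomorphism $E$ of $\mathbb R^4$, a number $T\ge3$ and a relatively open set $U\subset P$ such that*

(i) *$E$ is essential;*

(ii) *$E$ is the identity on $\{|t|\ge T-1\}$;*

(iii) *$U$ contains $P\cap E^{-1}(\Gamma)$, and $E|_U$ is regular.*

**Proof.** *Step 1: doubling a slice disc.* We use the standard doubling construction for knots with Alexander polynomial $1$. In $S^4=\mathbb R^4\cup\{\infty\}$, choose a bicollar $S^3\times[-\eta,\eta]$ of $S^3$ that is symmetric under $t\mapsto-t$ and agrees with the coordinates $(x,t)$ over a large cube containing all $O_i$ and $L_i$. For small $\eta$, it meets $\Sigma_i$ in $O_i\times[-\eta,\eta]$. The closures of its two complementary components are $4$-balls $B_+$ and $B_-$.

Since $V_0$ is unknotted, there is a homeomorphism $j_0:B^2\times B^2\to B_+$ whose restriction to $S^1\times B^2$ is a zero-framed parametrization of $V_0\times\{\eta\}$. By Lemma 2.2(i), the composite of this restriction with $\psi$ extends to an embedding $j:B^2\times B^2\to B_+$.

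Join $j_0$ to its mirror image by a product across the bicollar, and do the same for $j$. This gives embeddings
$$J_0,J:S^2\times\operatorname{int}B^2\longrightarrow S^4.$$
In each case the two disc complements have group $\mathbb Z$, and the knot group maps onto both by abelianization. By van Kampen's theorem, each core sphere has complement with group $\mathbb Z$.

The image of $J_0$ is
$$\operatorname{int}B_+\ \cup\ (\operatorname{int}V_0\times[-\eta,\eta])\ \cup\ \operatorname{int}B_-,$$
which contains the compact set $\Sigma_1\cup\Sigma_2\cup\{\infty\}$. Lemma 2.2(ii), with $r$ close to $1$, gives a homeomorphism $h$ of $S^4$ equal to $J\circ J_0^{-1}$ near this set.

This $h$ is the identity near $\infty$, so it is a compactly supported homeomorphism of $\mathbb R^4$. It equals $(\psi(x),t)$ near $O_i$ and preserves the sign of $t$ on $\Sigma_i$. By naturality of (2.2), it is essential.

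*Step 2: transversality.* The manifold $h(P)$ is vertical near $L_1\cup L_2$ and outside a compact set. Also $h(\Sigma_i)\cap\Gamma=L_i$. By Lemma 2.2(iii), we can make $h(P)$ vertical everywhere along $\Gamma$ by a compactly supported isotopy fixing $h(\Sigma_1\cup\Sigma_2)$. We keep the name $h$ for the resulting homeomorphism.

Now $F:=h(P)\cap\Gamma$ is a properly embedded locally flat surface in $\mathbb R^3$. Some open neighborhood $M_0$ of $F$ in $h(P)$ is an open subset of $F\times(-1,1)$.

*Step 3: two changes of coordinates in dimension three.* Since $\mathbb R^3$ is simply connected, $F$ is two-sided, and hence bicollared [1]. Give $F$ a regular structure and apply Lemma 2.3 to the inverse of a bicollar $F\times\mathbb R\to\mathbb R^3$. We obtain a homeomorphism $\kappa_1$, uniformly close to the identity, such that $\kappa_1(F)$ is a regular submanifold.

Let $s:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Following Alexander's trick, put
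$$\Lambda(x,t):=\begin{cases}\big(s(t)\,\kappa_1(x/s(t)),\ t\big)&(s(t)>0),\\ (x,t)&(s(t)=0).\end{cases}$$
This is a homeomorphism of $\mathbb R^4$ that moves points no farther than $\kappa_1$ does. The set $\Lambda(M_0)$ is open in the regular submanifold $\kappa_1(F)\times\mathbb R$.

Let $U:=h^{-1}(M_0)\subset P\cong\mathbb R^3$. Applying Lemma 2.3 to $\Lambda\circ h|_U$ gives a homeomorphism $\kappa_2$ of $P$. Extend it to $\mathbb R^4=P\times\mathbb R$ by leaving $x_3$ unchanged, and set
$$E:=\Lambda\circ h\circ\kappa_2.$$
Since $\Lambda$ preserves $t$ and $\kappa_2(U)=U$, we have (iii). The coordinate $t$ is bounded on $U$, so all three factors are the identity for large $|t|$, which gives (ii). Finally, (i) holds if $\kappa_1$ and $\kappa_2$ are close enough to the identity. ■

### 2.3 Collapsing the irregular part

**Theorem 2.1** *There is an essential map $f:\mathbb R^4\to\mathbb R^4$ that is bounded and is a limit of homeomorphisms of $\mathbb R^4$, uniformly on bounded sets. For $z^*:=(0,T+1)$, it satisfies $f^{-1}(z^*)=\{z^*\}$ and equals the identity near $z^*$. It can be chosen piecewise affine or $C^\infty$.*

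**Proof.** In the PL version, all auxiliary functions below are chosen with finitely many pieces. Let $b:\mathbb R\to\mathbb R$ be regular, bounded and nondecreasing, with $b(s)=s$ for $|s|\le T+2$. Put $\bar b:=\sup|b|$ and
$$A:=[-\bar b,\bar b]^4\cap\big(P\cup\{t\ge T\}\big).$$
This is a compact polyhedron. By Proposition 2.1(iii) and compactness of $(A\cap P)\setminus U$, there is $a\in(0,1)$ such that

$$z\in A\cap P,\quad E(z)\in\{|t|\le a\}\quad\Longrightarrow\quad z\in U. \tag{2.3}$$

Take $R>\max\{\bar b,\|E\|_A\}$. For $\lambda\in[0,1]$ and $s\in\mathbb R$, define
$$\lambda\odot s:=\begin{cases}\max\{-R\lambda,\min\{s,R\lambda\}\}&\text{(PL version)},\\ \lambda s&\text{(smooth version)}.\end{cases}$$
This operation is regular and nondecreasing in $s$. It satisfies $0\odot s=\lambda\odot0=0$, and $1\odot s=s$ for $|s|\le R$.

Choose regular functions $\rho,\lambda:\mathbb R\to[0,1]$ and $\varphi:\mathbb R\to\mathbb R$ as follows:

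- $\rho=0$ on $(-\infty,T]$, and $\rho=1$ on $[T+\frac12,\infty)$.
- $\lambda(0)=1$, $\lambda=0$ on $(-\infty,-a]\cup[a,T]$, and $\lambda=1$ on $[T+\frac12,\infty)$.
- $\varphi$ is nondecreasing, has the same sign as $t$, is constant on $(-\infty,-a]$ and on $[a,T]$, and equals $t$ on $[T+\frac12,\infty)$.

Define
$$\begin{aligned}\Pi(x,t)&:=\big(b(x_1),\ b(x_2),\ \rho(t)\odot b(x_3),\ b(t)\big),\\ \Phi(x,t)&:=\big(\lambda(t)\odot x_1,\ \lambda(t)\odot x_2,\ \lambda(t)\odot x_3,\ \varphi(t)\big),\\ f&:=\Phi\circ E\circ\Pi.\end{aligned}$$
Since $\Pi(\mathbb R^4)\subset A$, the map $f$ is bounded.

*Approximation by homeomorphisms.* For $\varepsilon>0$, the last component of $\Pi+\varepsilon\,\mathrm{id}$ is an increasing bijection of $t$. For fixed $t$, each other component is an increasing bijection of its own variable. The same holds for $\Phi+\varepsilon\,\mathrm{id}$. Thus
$$(\Phi+\varepsilon\,\mathrm{id})\circ E\circ(\Pi+\varepsilon\,\mathrm{id})$$
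is a homeomorphism of $\mathbb R^4$. It converges to $f$ uniformly on bounded sets as $\varepsilon\searrow0$.

*Regularity.* We check $\Phi\circ E|_A$ near each $z=(x,t)\in A$. If $t>T-1$, then $E$ is the identity near $z$.

If $t\le T-1$, then $A$ lies in $P$ near $z$, and the last coordinate $t'$ of $E(z)$ is at most $T-1$ by Proposition 2.1(ii). When $|t'|\le a$, the map $E|_P$ is regular near $z$ by (2.3). When $|t'|>a$, the map $\Phi$ is constant near $E(z)$.

Hence $f$ is regular. In the PL version it has finitely many pieces, because $A$ is compact and $\Pi$ has finitely many pieces.

*The point $z^*$.* Each of $\Pi$, $E$ and $\Phi$ is the identity near $z^*$ and has $z^*$ as the only preimage of $z^*$. For $\Pi$ and $\Phi$, this follows from monotonicity by solving first for $t$ and then for $x$.

*Essentiality.* The spheres $\Sigma_i$ lie in $A$ and are fixed pointwise by $\Pi$. The map $\Phi$ preserves the sign of $t$ and fixes $E(A)\cap\Gamma$ pointwise. So, for $z\in\Sigma_i$, the segment from $E(z)$ to $f(z)$ lies in $\Omega_i$. Since $E$ is essential, so is $f$. ■

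For $n\ge4$, put $d:=n-4$ and write $w=(z,y)\in\mathbb R^4\times\mathbb R^d$. Our example is

$$H(z,y):=(f(z),y)-w^*,\qquad w^*:=(z^*,0). \tag{2.4}$$

It has the properties listed before (a)–(d) in Theorem 1.1. Fix $\delta_0\in(0,\frac14)$ so that the closed $\delta_0$-neighborhood of $f(\Sigma_i)$ lies in $\Omega_i$ for $i=1,2$.

## 3 Lower bounds for injective approximations

### 3.1 Nonexistence of tame spheres

We need the following facts about tame sets.

**Lemma 3.1** [5, 21]

(i) *A compact tame set is tamely homeomorphic to a finite simplicial complex, in such a way that finitely many given closed tame subsets correspond to subcomplexes* [5, Ch. 8].

(ii) *Tamely homeomorphic compact polyhedra are PL homeomorphic* [21, Thm. 1.1]; *see* [22] *for the semialgebraic case.*

(iii) *For a continuous tame map, the target has a finite tame partition such that the map is a product projection over each part, up to homeomorphism. The product structures can be chosen to respect finitely many given tame subsets of the domain* [5, Ch. 9].

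(iv) *A tame family of nonempty sets has a tame selection* [5, Ch. 6]. *For a nonempty tame set $Z\subset\mathbb R^m$, its boundary has dimension less than $m$, and $\dim(\operatorname{cl}Z\setminus Z)<\dim Z$* [5, Ch. 4].

The next proof lifts the problem to the trace of a surgery. Traces are also the tool in [12], and the passage from spheres in a trace to a homology ball is standard; compare [3].

**Proposition 3.1** *Let $d\ge0$. There are no disjoint compact tame sets $S_1\subset\Omega_1$ and $S_2\subset\Omega_2$ such that, for $i=1,2$,*

(i) *$S_i$ is homotopy equivalent to a $2$-sphere, and $H_2(S_i)\to H_2(\Omega_i)$ is an isomorphism;*

(ii) *$S_i\times\mathbb R^d$ is a locally flat $(2+d)$-dimensional submanifold of $\mathbb R^{4+d}$, without boundary.*

**Proof.** Suppose that such sets exist.

*Step 1: lifting.* Choose $r$ so that $(-r,r)^4$ contains all $S_i$ and $N_i$. Take the box $[-r,r]^3\times[0,r]$ and two separate copies of $[-r,r]^3\times[-r,0]$. Glue the $i$-th copy to the upper box along $N_i\times\{0\}$, and call the resulting compact polyhedron $X$.

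Since $L_i$ is unknotted, the $i$-th lower box is a $2$-handle attached along $L_i$ with framing zero. Thus $X$ is the trace of zero surgery on $L_1\cup L_2$. It is homotopy equivalent to $S^2\vee S^2$. Its intersection form vanishes, because the linking number and the framings are zero.

Embed $\Omega_i\cap(-r,r)^4$ in $\operatorname{int}X$ by sending its lower half to the $i$-th lower box. The lifted sets $S_i$ are tame. They are disjoint, since their projections to $\mathbb R^4$ are disjoint. By (i) and (2.2), they represent a basis of $H_2(X)$.

*Step 2: smoothing.* By Lemma 3.1(i) and (ii), a self-homeomorphism of $X$ carries these sets to subpolyhedra $S_1',S_2'$. They still represent a basis, and $S_i'\times\mathbb R^d$ is locally flat in $\operatorname{int}X\times\mathbb R^d$.

In particular, $S_i'$ has the local homology of $\mathbb R^2$ at each point. A polyhedron with this property is a surface. By (i), it is a sphere.

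Near a vertex, $(X,S_i')$ is the cone on $(S^3,J)$ for some knot $J$. Consider small products of this cone with balls in $\mathbb R^d$. Their complements of $S_i'\times\mathbb R^d$ are homotopy equivalent to $S^3\setminus J$, and inclusions between these complements are homotopy equivalences. By local flatness, we can insert between two such products a neighborhood whose complement of $S_i'\times\mathbb R^d$ is homotopy equivalent to a circle.

An automorphism of $\pi_1(S^3\setminus J)$ therefore factors through $\mathbb Z$. The knot group is cyclic, so $J$ is trivial. Hence the spheres are locally flat in the PL sense. PL $4$-manifolds have smoothings unique up to diffeomorphism, and locally flat PL submanifolds of codimension two can be smoothed [18, 23]. We may therefore take $X$ and the disjoint spheres to be smooth.

*Step 3: surgery.* The spheres have self-intersection zero, so their tubular neighborhood $\nu$ consists of two copies of $S^2\times B^2$. The only nonzero group $H_j(X,\nu)$ is $H_1(X,\nu)\cong\mathbb Z$.

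Replace $\nu$ by a union $\nu'$ of two copies of $B^3\times S^1$. This gives a connected oriented manifold $W$ with $\partial W=\partial X$. Excision gives $H_j(W,\nu')\cong H_j(X,\nu)$. The boundary map $H_1(W,\nu')\to\tilde H_0(\nu')$ is a surjection $\mathbb Z\to\mathbb Z$, hence an isomorphism. It follows that
$$H_1(W)\cong\mathbb Z^2,\qquad H_j(W)=0\quad(j\ge2).$$
By duality, $H_1(W,\partial W)\cong H^3(W)=0$. So the meridians of $L_1$ and $L_2$, which generate $H_1(\partial W)$, form a basis of $H_1(W)$.

Glue the zero-surgery cobordism from $S^3$ to $\partial X$ onto $W$, upside down. This attaches two $2$-handles along those meridians. The result is a smooth homology $4$-ball with boundary $S^3$. The cores of the original surgery handles give disjoint smooth discs in it bounded by $L_1$ and $L_2$. This contradicts Lemma 2.1. ■

### 3.2 Fibers of an injective approximation

Write $D=Q\times I$, where $Q:=[-3,3]^4$ and $I:=[-3,3]^d$. For $g:D\to\mathbb R^n$, write
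$$g+w^*=(q,p),\qquad q:D\to\mathbb R^4,\quad p:D\to\mathbb R^d.$$

**Definition 3.1** *The map $p$ is trivial over $Y\subset\mathbb R^d$ if, for some $y_0\in Y$, there is a homeomorphism $p^{-1}(Y)\to p^{-1}(y_0)\times Y$ whose second component is $p$ and which maps $C\cap p^{-1}(Y)$ onto $(C\cap p^{-1}(y_0))\times Y$ for each of the sets $C=\operatorname{int}D$, $\Sigma_1\times I$ and $\Sigma_2\times I$.*

The choice of $y_0\in Y$ does not matter. For $H$ itself, $p(z,y)=y$ is a product projection. The next theorem shows that an injective tame approximation must break the product structure at the scale of its error.

**Theorem 3.1** *Let $g:D\to\mathbb R^n$ be tame, continuous and injective, and let $0<\delta\le\delta_0$. Suppose that*

$$\|q(z,y)-f(z)\|\le\delta_0,\qquad \|p(z,y)-y\|\le\delta\qquad\text{on }D. \tag{3.1}$$

*Then $p$ is not trivial over $y_0+(-3\delta,3\delta)^d$ for any $y_0\in[-1,1]^d$. In particular, no such $g$ exists when $d=0$.*

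**Proof.** Suppose that $p$ is trivial over $Y:=y_0+(-3\delta,3\delta)^d$. Put
$$Y_r:=y_0+[-r,r]^d,\qquad A_{i,r}:=(\Sigma_i\times I)\cap p^{-1}(Y_r).$$
Note that $Y_{4\delta}\subset\operatorname{int}I$. By (3.1),

$$A_{i,0}\ \subset\ \Sigma_i\times Y_\delta\ \subset\ A_{i,2\delta}\ \subset\ \Sigma_i\times Y_{3\delta}. \tag{3.2}$$

The composite of the first two inclusions is a homotopy equivalence by triviality. The composite of the last two is also one. So the middle inclusion has both a left and a right homotopy inverse, and all three inclusions are homotopy equivalences. In particular, the projection $A_{i,0}\to\Sigma_i$ is a homotopy equivalence.

The map $q$ is injective on $p^{-1}(y_0)$. Hence the sets $S_i:=q(A_{i,0})$ are disjoint, compact, tame and homeomorphic to $A_{i,0}$. By (3.1) and the choice of $\delta_0$, the map $q|_{A_{i,0}}$ is homotopic in $\Omega_i$ to $(z,y)\mapsto f(z)$. Since $f$ is essential, condition (i) of Proposition 3.1 holds.

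Let $M:=\operatorname{int}D\cap p^{-1}(y_0)$, which contains $A_{i,0}$. By invariance of domain for $g$, the map $q$ takes $M$ homeomorphically onto an open subset of $\mathbb R^4$. Triviality gives a homeomorphism of pairs
$$\big(q(M)\times Y,\ S_i\times Y\big)\ \cong\ \big(\operatorname{int}D\cap p^{-1}(Y),\ (\Sigma_i\times I)\cap p^{-1}(Y)\big).$$
The right side is an open part of the locally flat pair $(\mathbb R^n,\Sigma_i\times\mathbb R^d)$. Thus condition (ii) also holds, contradicting Proposition 3.1.

When $d=0$, the target of $p$ is a point, so triviality is automatic. ■

For piecewise affine functions, triviality can be read off from the triangulation.

**Lemma 3.2** *Let $d\ge1$, and let $p:D\to\mathbb R^d$ be affine on each simplex of a triangulation in which $\Sigma_1\times I$ and $\Sigma_2\times I$ are subcomplexes. Then $p$ is trivial over every open cube $Y$ that misses the images of all simplices of dimension less than $d$.*

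**Proof.** For a simplex $\sigma$, Carathéodory's theorem shows that the boundary of $p(\sigma)$ in $\mathbb R^d$ is covered by images of faces of dimension less than $d$. Therefore either $Y\cap p(\sigma)=\emptyset$ or $Y\subset\operatorname{int}p(\sigma)$.

In the latter case, for each $y\in Y$, the polytope $\sigma_y:=\sigma\cap p^{-1}(y)$ meets the relative interior of $\sigma$ and has dimension $\dim\sigma-d$. Its nonempty faces are the sets $\sigma'_y$, where $\sigma'$ is a face of $\sigma$ with $Y\subset p(\sigma')$. Thus the polytopal complexes $p^{-1}(y)$, $y\in Y$, all have the same face poset.

Their vertices come from $d$-simplices and depend affinely on $y$. Subdivide each fiber barycentrically, using the average of the vertices of each cell. The resulting simplicial isomorphisms between fibers depend continuously on $y$, as do their inverses. They preserve the relative interior of every simplex of the original triangulation, and so give the required trivialization. ■

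### 3.3 Proof of the main theorem

**Proof of Theorem 1.1.** Let $H$ be given by (2.4). It remains to prove (a)–(d). The assertion about tame functions in (a) is the case $d=0$ of Theorem 3.1.

*Proof of* (b). Cut the given triangulation by the finitely many coordinate hyperplanes that define $\Sigma_1$ and $\Sigma_2$, and subdivide barycentrically. We obtain a triangulation as in Lemma 3.2 with at most $C_1N$ simplices of all dimensions, where $C_1$ depends only on $n$.

The images under $p$ of its simplices of dimension less than $d$ lie in at most $C_1N$ affine hyperplanes of $\mathbb R^d$. By Theorem 3.1 and Lemma 3.2, every cube $y_0+(-3\delta,3\delta)^d$ with $y_0\in[-1,1]^d$ meets one of these hyperplanes. For a single hyperplane, the set of such centers has volume at most $C_2\delta$, where $C_2$ depends only on $d$. Hence
$$2^d\le C_1C_2N\delta,$$
which proves (b).

*Proof of* (c). The case $d=0$ follows from the tame part of (a), so let $d\ge1$. Suppose that a tame family has continuous injective members arbitrarily close to $H$ on $D$.

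Choose a polynomial map $\tilde f$ with $\|\tilde f-f\|_Q\le\delta_0/3$. For each $s\in(0,\delta_0)$, some member is continuous and injective and satisfies
$$\|q(z,y)-\tilde f(z)\|\le2\delta_0/3,\qquad\|p(z,y)-y\|\le s\qquad\text{on }D.$$
These conditions are definable in the parameter and $s$. By Lemma 3.1(iv), we can select such a member $g_s=(q_s,p_s)-w^*$ tamely in $s$. It satisfies (3.1) with $\delta=s$.

Apply Lemma 3.1(iii) to the coordinate projection
$$\{(w,p_s(w),s):w\in D,\ 0<s<\delta_0\}\longrightarrow\mathbb R^d\times(0,\delta_0),$$
respecting the subsets where $w$ belongs to $\operatorname{int}D$, $\Sigma_1\times I$ or $\Sigma_2\times I$. Let $Z$ be the union of the boundaries of the parts, taken relative to $\mathbb R^d\times(0,\delta_0)$. Then $\dim Z\le d$, so $\operatorname{cl}Z\cap\{s=0\}$ has dimension less than $d$.

Hence there is $y_0\in(-1,1)^d$ with $(y_0,0)\notin\operatorname{cl}Z$. For some $r\in(0,\delta_0)$, the connected set
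$$\big(y_0+(-r,r)^d\big)\times(0,r)$$
misses $Z$, and so lies in one part. For fixed $s$, the graph of $p_s$ is homeomorphic to $D$. Thus $p_s$ is trivial over $y_0+(-r,r)^d$ for every $s<r$. Taking $s<r/3$ contradicts Theorem 3.1.

*Proof of* (d) *and the rest of* (a). Let $g$ be injective and $C^1$ with nonsingular Jacobian on $\operatorname{int}D$, and let $\|g-H\|_D<\delta_0$. Assume that the $d\times d$ block $\partial p/\partial y$ is nonsingular throughout $\operatorname{int}D$. This assumption is empty when $d=0$. We derive a contradiction.

Consider
$$M:=\{(z,y)\in\operatorname{int}Q\times I:p(z,y)=0\}.$$
Its points satisfy $\|y\|<\delta_0$. The projection $M\to\operatorname{int}Q$ is proper, and it is a local diffeomorphism by the implicit function theorem. It is onto, by Brouwer's theorem applied to $y\mapsto y-p(z,y)$ on $I$. Therefore it is a covering of an open cube and has a $C^1$ section $z\mapsto(z,y(z))$.

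Put $\tilde q(z):=q(z,y(z))$. Since
$$(\tilde q(z),0)=g(z,y(z))+w^*,$$
the map $\tilde q$ is injective with nonsingular Jacobian. It also satisfies $\|\tilde q(z)-f(z)\|<\delta_0$.

Embeddings of a compact cube are stable under small $C^1$ perturbations. So there is a polynomial map $u$ that embeds $[-\frac52,\frac52]^4$ and is within $\delta_0$ of $f$ there. The sets $u(\Sigma_i)$ are disjoint, tame and locally flat, and $u$ is essential. This contradicts Proposition 3.1 with $d=0$.

For $n=4$, this completes (a). For $n\ge5$, there must be $w\in\operatorname{int}D$ and a unit vector $\xi\in\mathbb R^d$ with $(\partial p/\partial y)(w)\xi=0$. The last $d$ components of $g'(w)(0,\xi)$ then vanish, whereas those of $H'(v)(0,\xi)$ equal $\xi$. Hence $\|g'(w)-H'(v)\|\ge1$, which proves (d). ■

We finally restate the consequence for parametrized smoothings.

**Corollary 3.1** *Let $n\ge4$ and let $H$ be given by (2.4). Suppose that continuous injective functions $H_{\mu,\varepsilon}:\mathbb R^n\to\mathbb R^n$ converge to $H$ uniformly on bounded sets as $(\mu,\varepsilon)\searrow(0,0)$. Then the family is not tame. If, in addition, the functions are $C^1$ with nonsingular Jacobians, then $n\ge5$, and for the $C^\infty$ example their Jacobians do not converge to $H'$ uniformly on $D$.*

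**Proof.** Restrict the functions to $D$ and apply Theorem 1.1(c), (a) and (d). ■
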